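# Safe Learning with Standard Bayes: *defective likelihoods suffice for bounded losses, complete ones fail for proper classification*

Claude

*Autonomous unpublished manuscript*

## Abstract

If the model is wrong, Bayesian and MDL inference can overfit. The accepted repair is to temper the likelihood with a learning rate that is tuned on the data. We ask whether a better model and prior could replace this repair.

For countable models with bounded likelihood ratios, they can. We add nuisance parameters that shrink the likelihood by at most a factor $e^{-\varepsilon}$ per outcome. One fixed prior then makes the standard posterior and the MAP estimator converge at the rate that belongs to the unknown critical learning rate.

The shrinking cannot be dropped. Consider binary classification with the class of coordinate functions, and any conditional likelihood that sums to one, with arbitrary nuisance parameters. We show that the posterior on the class is consistent only if the likelihood is, almost everywhere, that of constant label noise. As a consequence, no such model and prior gives the standard posterior an Occam's razor bound. With learning rates $\eta_n\le 1$ fixed in advance, a consistent posterior has excess risk at least of order $n^{-1/4}$ on problems where the shrunken model achieves $n^{-1/2}$.

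## 1. Introduction

**1. Changing the Update; Tempering.** Let $Z_i=(X_i,Y_i)$ be i.i.d. $\sim P^*$, and let $\mathcal P$ be a countable set of conditional densities with prior $w$. We want the element of $\mathcal P$ closest to $P^*$ in Kullback-Leibler (KL) divergence. This includes risk minimization over a set $\mathcal F$ of predictors, through *entropification* (Grünwald, 1999):
$$p_f(y\mid x)\propto e^{-\beta\,\mathrm{LOSS}(y,f(x))}. \tag{1}$$
If $\mathcal P$ is wrong, the posterior may never find this element (Grünwald and Langford, 2007). It does so once the likelihood is raised to a power $\eta$ below a critical value $\eta_{\rm CRIT}$, which depends on $P^*$. The safe estimator of Grünwald (2011) picks $\eta$ by testing whether a two-component mixture compresses the data better. Up to logarithmic terms, it performs as if $\eta_{\rm CRIT}$ were known.

**2. Changing the Model; Nuisance Parameters.** A Bayesian may object that the update was never at fault. For the 0/1-loss, (1) says that labels are flipped at the same rate everywhere. If this is false, one should model the noise properly, put a prior on the extra parameters, and condition as usual. The known counterexamples concern particular likelihoods, so they do not answer this objection. We therefore ask: *is there any likelihood and prior under which ordinary conditioning is safe?*

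**Safe Inference with Defective Likelihoods** The answer is yes, if likelihood ratios are bounded and densities may integrate to slightly less than one. Such *defective* densities are allowed in the framework of Grünwald (2011). They are ordinary densities on a sample space with one extra outcome, "label missing", which happens never to occur.

We describe a hypothesis by a chain of increasingly complex approximations. Each link gives up a little probability wherever its two ends disagree, and a link that gives up less is charged more by the prior. Conditioning balances the two charges. The result is a penalty of the size of the sampling noise along the link.

**The Role of Normalization** One might try to imitate the lost probability by predicting with less confidence, or with more. But of two different normalized densities, each fits some data better than the other, so the intended charge sometimes becomes a reward. For binary classification we show that this cannot be avoided. If confidence varies with $x$ at all, then there is a distribution on four inputs under which the posterior abandons the best classifier. Entropification is thus the *only* consistent normalized likelihood. Under it, the posterior sees the data only through the number of errors of each classifier, and this is too little to be safe.

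**Overview of Results** Section 2 defines the defective model and its prior. Theorem 1 in Section 3 bounds the excess risk of its posterior and MAP estimator, for bounded likelihood ratios. It gives the resolvability form of the safe guarantee without a $\log n$ remainder (Example 3). It also gives the rates of Tsybakov (2004) under margin and entropy conditions (Example 4).

Section 4 treats *complete* likelihoods, which sum to one over the two labels. It concerns the class of coordinate functions, and inference that is *proper*: each parameter value names a classifier in the class, and we judge the posterior distribution of that classifier. Theorem 5 is the uniqueness of entropification. Theorem 6 shows that a consistent posterior cannot adapt if its learning rates are fixed in advance. Theorem 7 shows that standard Bayes satisfies no bound that tends to zero with $(-\log\text{PRIOR})/n$.

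**Related Work — Repairing Bayes** For the label-noise model, Zhu and Srebro (2025) find the exact worst-case limiting error of two-part MDL. Zhu et al. (2026) extend this to Bayesian prediction, and restore consistency with a prior that depends on the sample size. Grünwald and van Ommen (2017) exhibit the problem in linear regression. Ryabko (2016) gives a sequence prediction problem on which every prior on the comparison class fails. These works keep the likelihoods fixed, whereas Section 4 ranges over all of them. Our hard distributions use the easy and hard examples of Grünwald and Langford (2007).

The closest relatives of Theorem 5 characterize the quasi-likelihoods that are consistent for a correctly specified conditional mean (Gourieroux et al., 1984) or quantile (Komunjer, 2005). Here the target is the risk minimizer in a class that may be wrong, and the nuisance parameters are unrestricted. Robins and Ritov (1997) showed, in a missing-data problem, that a conditional likelihood can discard information about the design that is needed for good frequentist behaviour.

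The *rates* in Section 3 are not new. Adaptation to the margin has been achieved by pairwise comparisons (Tsybakov, 2004; Audibert, 2004; Catoni, 2007), by special penalties (Tsybakov and van de Geer, 2005), and by learning $\eta$ (Grünwald, 2011, 2012; Koolen et al., 2016). What is new, to our knowledge, is that plain conditioning on a fixed prior achieves them. Our construction borrows generic chaining (Talagrand, 2005; Audibert and Bousquet, 2007), penalization by sample variance (Maurer and Pontil, 2009), and priors on the rate of a second-order term (Koolen and van Erven, 2015).

## 2. The Thinned Model

**Preliminaries** Let $\mathcal P$ be a countable set of positive, possibly defective, conditional densities. For $z=(x,y)$ we write $p(z)$ for $p(y\mid x)$, and $p(Z^n)=\prod_{j\le n}p(Z_j)$. Logarithms are natural. Put
$$D^*(p'\|p)=E^*\Big[\log\frac{p'(Z)}{p(Z)}\Big],\qquad d(p,p')^2=E^*\Big[\log^2\frac{p(Z)}{p'(Z)}\Big].$$
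For the 0/1-loss and $\beta=1$ in (1), $D^*(p_g\|p_f)$ is the excess risk of $f$ over $g$, and $d(p_f,p_g)^2=P^*(f(X)\ne g(X))$.

**Conditions** We assume **(A)** that a number $b\ge1$ is known with $|\log p(z)-\log p'(z)|\le b$ for all $p,p'\in\mathcal P$ and all $z$. Let $c_i=64^i$. We fix **(B)** nonempty sets $\mathcal P_1\subseteq\mathcal P_2\subseteq\cdots\subseteq\mathcal P$ with $|\mathcal P_i|\le e^{c_i}$, and a root $p_0\in\mathcal P_1$.

Given a prior $w$, the *default choice* for $\mathcal P_i$ consists of the $\lfloor e^{c_i}\rfloor$ elements of largest prior mass. It contains every $p$ with $-\log w(p)\le c_i$. Finally, we fix $0<\varepsilon\le1$ and put $\kappa_{\min}=\lceil b^2/\varepsilon\rceil$. Note that $\kappa_{\min}\ge b$.

**Chains** A *chain* is a sequence $\theta=(p_i,\kappa_i)_{i\ge1}$ with $p_i\in\mathcal P_i$ and $\kappa_i\in\{0,1,2,\dots\}$. Link $i$ is *active* if $\kappa_i>0$ and *idle* otherwise. We require that only finitely many links are active, that $p_i=p_{i-1}$ at idle links, and that
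$$\sum_{i\text{ active}}\frac1{\kappa_i}\le\frac1{\kappa_{\min}}. \tag{2}$$
The eventual value $p_\infty$ of $p_i$ is the *endpoint* of the chain.

**Thinning** The *thinned model* gives the chain $\theta$ the density and prior
$$\tilde p_\theta(z)=p_\infty(z)\exp\Big(-\sum_{i\text{ active}}\frac1{\kappa_i}\log^2\frac{p_i(z)}{p_{i-1}(z)}\Big),\qquad \Pi(\theta)\propto\exp\Big(-36\sum_ic_i\kappa_i\Big). \tag{3}$$
By (2), $e^{-\varepsilon}p_\infty\le\tilde p_\theta\le p_\infty$. The prior can be normalized, because
$$\prod_{i\ge1}\Big(1+|\mathcal P_i|\sum_{\kappa\ge1}e^{-2c_i\kappa}\Big)\le\prod_{i\ge1}(1+2e^{-c_i})\le2. \tag{4}$$
Neither the densities nor the prior depend on the data, the sample size, the confidence level or $P^*$.

**Estimation** The posterior is the standard one, $\Pi_n(\theta)\propto\Pi(\theta)\tilde p_\theta(Z^n)$. We let $\breve p\in\mathcal P$ be the endpoint of a chain that is either drawn from $\Pi_n$ or maximizes $\Pi_n$. The second choice is the MAP, or two-part MDL, estimator. All results of Section 3 hold for both. For the first choice, probabilities refer to the data and the draw together.

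## 3. Generalization Bounds for the Thinned Model

**Theorem 1 (Oracle Bound)** *Assume (A) and (B). Fix any $P^*$ and $n$, integers $1\le k\le r$, and densities $g_i\in\mathcal P_i$ for $k\le i\le r$. With probability at least $1-2e^{-c_k}$,*
$$D^*(g_r\|\breve p)\le15\sqrt{\frac{c_k}n}\,d(\breve p,g_k)+15\sum_{i=k+1}^r\sqrt{\frac{c_i}n}\,d(g_i,g_{i-1})+\frac{136\,\kappa_{\min}c_r}n. \tag{5}$$

The complexity of $\breve p$ itself does not appear in (5). For a single comparator the bound simplifies.

**Corollary 2** *Assume (A) and use the default choice in (B). Fix $p\in\mathcal P$ and $K\ge0$, and put $\lambda=-\log w(p)+K+1$. With probability at least $1-e^{-K}$,*
$$D^*(p\|\breve p)\le120\,d(\breve p,p)\sqrt{\frac\lambda n}+9000\,\kappa_{\min}\frac\lambda n. \tag{6}$$

To see this, let $k=r\ge 1$ be minimal with $c_k\ge\lambda$. Then $p\in\mathcal P_k$ and $c_k\le64\lambda$.

Since $d\le b$, (6) contains the Occam's razor bound of order $\sqrt{\lambda/n}$ for every $P^*$. It improves by itself whenever small excess risk forces small distance.

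**Example 3 [Unknown Critical Learning Rate]** Let $q$ be a best approximation to $P^*$, so that $\inf_{p\in\mathcal P}D^*(q\|p)=0$, and suppose that (A) holds for $\mathcal P\cup\{q\}$. Let $0<\eta\le1$ and $0\le u\le n$ be such that
$$\log E^*\big[(p(Z)/q(Z))^\eta\big]\le u/n\quad\text{for all }p\in\mathcal P.$$
The largest such $\eta$ is the $\eta_{\rm CRIT}(u)$ of Grünwald (2011).

For $x\le b$ we have $e^{-x}\ge1-x+x^2/(2+b)$. Apply this to $x=\eta\log(q/p)$, take expectations, and use $e^{u/n}-1\le2u/n$. This gives
$$d(p,q)^2\le\frac{3b}\eta\Big(D^*(q\|p)+\frac{2u}{\eta n}\Big).$$
Insert $d(\breve p,p)^2\le2d(\breve p,q)^2+2d(p,q)^2$ into (6) and use $\sqrt{xy}\le(x+y)/2$. For each $p\in\mathcal P$ we get, with probability at least $1-e^{-K}$,
$$D^*(q\|\breve p)\le3D^*(q\|p)+\frac{4u}{\eta n}+C\Big(\frac b\eta+\kappa_{\min}\Big)\frac{-\log w(p)+K+1}n,$$
where $C$ is an absolute constant. This is the resolvability bound for learning rate $\eta$, although the posterior never uses $\eta$.

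**Example 4 [Margin and Entropy Conditions]** Let $g$ minimize the 0/1-risk over a possibly uncountable class $\bar{\mathcal F}$, and let $\mathcal E(f)$ be the excess risk over $g$. Suppose that $P^*(f\ne g)\le A\,\mathcal E(f)^\nu$ on $\bar{\mathcal F}$, where $0<\nu\le1$. Let each $\mathcal P_i$ come from a subset of $\bar{\mathcal F}$ that contains some $g_i$ with $P^*(g_i\ne g)=O(c_i^{-1/\rho})$, where $0<\rho<1$. Such subsets can be fixed in advance if $\bar{\mathcal F}$ has metric entropy $O(\delta^{-\rho})$ under a known measure, relative to which $X$ has a bounded density.

For the selected classifier $\breve f$, Theorem 1 gives
$$\mathcal E(\breve f)=O\Big(\sqrt{c_k\,\mathcal E(\breve f)^\nu/n}+\sqrt{c_k^{1-1/\rho}/n}+c_r/n+c_r^{-1/\rho}\Big).$$
Put $a_n=n^{-1/(2-\nu+\nu\rho)}$, and choose $k\le r$ with $c_k\asymp a_n^{-\nu\rho}$ and $c_r\asymp n^{\rho/(1+\rho)}$. The first term is then of order $a_n^{1-\nu/2}\mathcal E(\breve f)^{\nu/2}$, and the others are $O(a_n)$. Hence $\mathcal E(\breve f)=O(a_n)$ with probability tending to one. This is the rate of Tsybakov (2004), with no logarithmic factor and no knowledge of $\nu$ or $A$.

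## 4. What Happens with Complete Likelihoods

Let $\mathcal X=\{-1,1\}^{\mathbb N}$ and $\mathcal Y=\{-1,1\}$, with the 0/1-loss. Let $\mathcal F$ consist of the coordinates $f_j(x)=x_j$, with $w(f_j)=1/(j(j+1))$. Every countable class reduces to this one, by mapping an input to the list of its predictions. We write $U$ for the uniform product measure on $\mathcal X$.

A *complete specification* consists of

- a probability space $(\Theta,\Pi)$;
- a measurable map $J:\Theta\to\mathbb N$, which names the classifier $f_{J(\theta)}$;
- likelihoods $p_\theta(y\mid x)=(1+y\mu_\theta(x))/2$, with $\mu:\Theta\times\mathcal X\to[-1,1]$ jointly measurable;
- learning rates $0<\eta_n\le1$, fixed in advance, with $n\eta_n\to\infty$.

Its posterior is $\Pi_n(d\theta)\propto p_\theta(Z^n)^{\eta_n}\Pi(d\theta)$, which we require to be defined for every data sequence. Standard Bayes has $\eta_n=1$. We assume no relation between $\mu_\theta$ and $J(\theta)$, or between $\Pi$ and $w$. In particular, $\theta$ may contain a nonparametric noise model, a mixture of classifiers, or a chain.

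Let $\mathrm{EXCESS}_n(P^*)$ be the expected risk of $f_{J(\theta)}$ for $\theta\sim\Pi_n$, minus the infimum of the risk over $\mathcal F$. We call the specification *four-point consistent* if $\mathrm{EXCESS}_n(P^*)\to0$ whenever $X$ takes at most four values under $P^*$. For instance, (1) with fixed $\beta>0$ and prior $w$ has this property.

**Theorem 5 (Uniqueness of Entropification)** *Suppose that a complete specification is four-point consistent. Then for $\Pi$-almost every $\theta$ there is a $\gamma_\theta\in[0,1]$ such that*
$$p_\theta(y\mid x)=\frac{1+\gamma_\theta\,y\,f_{J(\theta)}(x)}2\qquad\text{for $U$-almost every }x. \tag{7}$$

This is (1) with $e^\beta=(1+\gamma_\theta)/(1-\gamma_\theta)$. The only nuisance parameter left is a constant noise rate.

We now consider two kinds of favourable problem. The set $\mathrm{NOISE}(L)$ contains the $P^*$ under which, for some $j\le e^L$, the label is $X_j$ flipped independently with probability $1/4$. The set $\mathrm{SIMPLE}$ contains the $P^*$ under which $f_1$ is the Bayes classifier.

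**Theorem 6 (No Adaptation)** *There is an absolute constant $L_0$ such that every four-point consistent complete specification satisfies, for all $L_0\le L\le n$,*
$$\sup_{P^*\in\mathrm{NOISE}(L)\,\cup\,\mathrm{SIMPLE}}\mathrm{EXCESS}_n(P^*)\ge\frac1{384}\sqrt{\frac Ln}.$$

On $\mathrm{NOISE}(L)$, the probability that a classifier disagrees with $f_j$ is twice its excess risk. So Corollary 2, integrated over $K$, bounds the same supremum for the thinned model by $O(L/n+n^{-1/2})$. At $L=\sqrt n$, the thinned model achieves $n^{-1/2}$ for every fixed $\varepsilon>0$, while no consistent complete specification improves on $n^{-1/4}$.

With a constant learning rate, even the slow rate is out of reach.

**Theorem 7 (No Occam Bound)** *Let $\phi(t)\to0$ as $t\to0$. No complete specification with constant learning rate, and in particular no standard posterior, satisfies*
$$E\big[\mathrm{RISK}(f_{J(\theta)})\big]\le\mathrm{RISK}(f_j)+\phi\Big(\frac{-\log w(f_j)}n\Big)\quad\text{for all }P^*,\ j\text{ and }n. \tag{8}$$

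By Corollary 2, the standard posterior of the thinned model satisfies (8) with $\phi(t)=O(\sqrt t)$.

## 5. The Proofs

**Preliminary Results** The following three facts are standard, and we prove them in the form needed. Define
$$\hat d(p,p')^2=\sum_{j\le n}\log^2\frac{p(Z_j)}{p'(Z_j)},\qquad\xi(p,p')=nD^*(p'\|p)-\log\frac{p'(Z^n)}{p(Z^n)}.$$
Both $d$ and $\hat d$ satisfy the triangle inequality, and $\xi(p,p'')=\xi(p,p')+\xi(p',p'')$.

**Proposition 8** *Assume (A) and (B). With probability at least $1-e^{-c_k}$, for all $i\ge k$ and all $p,p'\in\mathcal P_i$,*
$$|\hat d(p,p')-\sqrt n\,d(p,p')|\le3b\sqrt{c_i},\qquad|\xi(p,p')|\le3\sqrt{c_i}\,\hat d(p,p')+12bc_i. \tag{9}$$

**Proof** Fix $i$ and a pair $p,p'$, and put $x=9c_i/2$. The variable $S=\hat d^2/b^2$ is a sum of independent $[0,1]$-valued variables, and its mean is $m=nd^2/b^2$. By the Chernoff and Bernstein inequalities,
$$m-\sqrt{2mx}\le S\le m+\sqrt{2mx}+x/3$$
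with probability at least $1-2e^{-x}$. This implies $|\sqrt S-\sqrt m|\le\sqrt{2x}$, which is the first claim.

Bernstein's inequality also gives $|\xi|\le\sqrt{2xn}\,d+2bx/3$ with probability at least $1-2e^{-x}$. Together with the first claim, this gives the second. There are at most $e^{2c_i}/2$ unordered pairs at level $i$. The total failure probability is thus at most $\sum_{i\ge k}2e^{-5c_i/2}\le e^{-c_k}$. ∎

The next fact is a finite version of the theorem of Berk (1966).

**Proposition 9** *Take a complete specification and a $P^*$ with finite support, and put $R(\theta)=E^*[-\log p_\theta(Z)]$. Suppose that $R_0<R_1<\infty$, that $\Pi(R\le R_0)>0$, and that $R\ge R_1$ almost everywhere on a set $\Theta_1$. Then $\Pi_n(\Theta_1)\to0$ almost surely.*

**Proof** Choose $\tau>0$ with $\Delta=(1-\tau)R_1-(1+\tau)R_0>0$. Eventually all empirical frequencies are within a factor $1\pm\tau$ of the true probabilities. Since $-\log p_\theta\ge0$, the average log-loss of every $\theta$ is then within the same factor of $R(\theta)$. Hence $\Pi_n(\Theta_1)\le e^{-n\eta_n\Delta}/\Pi(R\le R_0)$. ∎

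**Proposition 10** *Let $\nu$ be a probability measure and $\nu'$ a nonzero finite measure on $\mathbb R$, and put $\alpha=\nu'(\mathbb R)/4$. There is a set of points $t$, of positive $\nu'$-measure, such that $\nu'(I)\ge\alpha\nu(I)$ for every interval $I\ni t$.*

**Proof** Any interval with $\nu'(I)<\alpha\nu(I)$ lies in an open interval with the same property. Let $O$ be the union of these open intervals. A compact subset of $O$ is covered by finitely many of them, and in a minimal such cover no point is covered more than twice. Hence $\nu'(O)\le2\alpha<\nu'(\mathbb R)$. ∎

### 5.1. Proofs of Main Results

**Proof of Theorem 1** Fix data that satisfy (9). For a chain $\theta$ put $s_i=\hat d(p_i,p_{i-1})$, and let
$$H_i=s_i^2/\kappa_i+36c_i\kappa_i$$
at active links and $H_i=0$ at idle links. Then $\Pi_n(\theta)\propto e^{-\Lambda(\theta)}$, where $\Lambda(\theta)=-\log p_\infty(Z^n)+\sum_iH_i$. At active links $\kappa_i\ge\kappa_{\min}\ge b$, so
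$$H_i\ge12\sqrt{c_i}\,s_i\qquad\text{and}\qquad H_i\ge36bc_i. \tag{10}$$
Write $H=\sum_{i>k}H_i$.

*Step 1: a competitor for every chain.* Put $t_k=\hat d(p_k,g_k)$, and $t_i=\hat d(g_i,g_{i-1})$ for $k<i\le r$. Let
$$u_i=2^{r-i+1}\kappa_{\min}\quad(i\le r),\qquad v_i=u_i+\big\lfloor t_i/(6\sqrt{c_i})\big\rfloor\quad(k\le i\le r).$$
Let $T\theta$ be the chain whose $i$-th link is

- $(p_i,\ \kappa_i+u_i)$ for $i<k$,
- $(g_k,\ \kappa_k+v_k)$ for $i=k$,
- $(g_i,\ v_i)$ for $k<i\le r$,

and idle for $i>r$. It satisfies (2), since $\sum_{i\le r}1/u_i\le1/\kappa_{\min}$. Its endpoint is $g_r$.

By the choice of $v_i$,
$$t_i^2/v_i+36c_iv_i\le12\sqrt{c_i}\,t_i+36c_iu_i.$$
At link $k$ we also use $\hat d(p_{k-1},g_k)\le s_k+t_k$ and the Cauchy-Schwarz inequality
$$\frac{(s_k+t_k)^2}{\kappa_k+v_k}\le\frac{s_k^2}{\kappa_k}+\frac{t_k^2}{v_k},$$
where $0/0=0$ if link $k$ of $\theta$ is idle. Finally, $36\sum_{i\le r}c_iu_i\le72\cdot\frac{32}{31}\kappa_{\min}c_r\le75\kappa_{\min}c_r$. Therefore
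$$\Lambda(T\theta)\le-\log g_r(Z^n)+\sum_{i\le k}H_i+12\sum_{i=k}^r\sqrt{c_i}\,t_i+75\kappa_{\min}c_r. \tag{11}$$

*Step 2: the selected chain is almost as good as its competitor.* Put $\sigma(\theta)=3c_k+2\sum_{i>k}c_i\kappa_i$, so that $\sigma(\theta)\le3c_k+H/18$. Consider the inequality
$$\Lambda(\theta)\le\Lambda(T\theta)+\sigma(\theta). \tag{12}$$
It clearly holds for the MAP chain.

A chain is determined by $T\theta$, by $p_k$, and by its links beyond $k$. So by (4), for every $\theta'$,
$$\sum_{\theta:\,T\theta=\theta'}e^{-\sigma(\theta)}\le2e^{c_k}e^{-3c_k}\le e^{-c_k}.$$
The chains that violate (12) thus have posterior mass at most $\sum_\theta\Pi_n(T\theta)e^{-\sigma(\theta)}\le e^{-c_k}$.

From now on let $\theta$ satisfy (12), and let $\breve p$ be its endpoint. By (11),
$$\log\frac{g_r(Z^n)}{\breve p(Z^n)}\le-\frac{17}{18}H+12\sum_{i=k}^r\sqrt{c_i}\,t_i+78\kappa_{\min}c_r. \tag{13}$$

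*Step 3: from the sample to $P^*$.* Expand $\xi(\breve p,g_r)$ along the path that descends the active links of $\theta$ from $\breve p$ to $p_k$, steps to $g_k$, and climbs to $g_r$. By (9) and (10), an active link $i>k$ contributes at most $H_i/4+H_i/3$. Hence
$$\xi(\breve p,g_r)\le\frac7{12}H+\sum_{i=k}^r\big(3\sqrt{c_i}\,t_i+12bc_i\big).$$
Add this to (13), bound each $t_i$ by (9), and use $57b\sum_{i\le r}c_i\le58\kappa_{\min}c_r$. We obtain
$$nD^*(g_r\|\breve p)\le-\frac{13}{36}H+15\sqrt{nc_k}\,d(p_k,g_k)+15\sum_{i=k+1}^r\sqrt{nc_i}\,d(g_i,g_{i-1})+136\kappa_{\min}c_r. \tag{14}$$
For $i>k$ we have $\sqrt{c_k}\le\sqrt{c_i}/8$. So the triangle inequality, (9) and (10) give
$$\sqrt{nc_k}\,d(p_k,\breve p)\le\frac18\sum_{i>k\text{ active}}\big(\sqrt{c_i}\,s_i+3bc_i\big)\le\frac H{48}.$$
Substitute $d(p_k,g_k)\le d(p_k,\breve p)+d(\breve p,g_k)$ into (14). Since $15/48<13/36$, the terms in $H$ can be dropped, and (5) follows. ∎

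**Proof of Theorem 5** Define the *margin* $m_\theta(x)=\mu_\theta(x)\,x_{J(\theta)}$. We show that it is nonnegative, and then that it is constant in $x$.

*Step 1: margins are nonnegative.* Fix an $x$ that has coordinates of both signs. Suppose that $A=\{\theta:\mu_\theta(x)>0,\ x_{J(\theta)}=-1\}$ has positive prior mass. Let $\nu$ and $\nu'$ be the images of $\Pi$ and of $\Pi(\cdot\cap A)$ under $\theta\mapsto\mu_\theta(x)$. Take $\alpha$ and a point $t\in(0,1]$ as in Proposition 10. Let $X=x$ and $E^*Y=t$ under $P^*$. Then every $\theta\in A$ names a classifier with excess risk $t$.

For $s\in[-1,1]$, let $h_n(s)$ be $\prod_i(1+Y_is)^{\eta_n}$ divided by its maximum over $s$. For $0<u\le h_n(t)$, the set $\{h_n\ge u\}$ is an interval that contains $t$. Integrating over $u$ gives
$$\int h_n\,d\nu'\ge\alpha\int\min\{h_n,h_n(t)\}\,d\nu\ge\alpha\,h_n(t)\int h_n\,d\nu.$$
Thus $\Pi_n(A)\ge\alpha h_n(t)$.

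Now $-\log h_n(t)$ is $n\eta_n$ times the KL divergence of the empirical label distribution from the true one. Bounding this by the $\chi^2$-divergence shows that $E^*[-\log h_n(t)]\le1$. By Jensen's inequality, $E^*\Pi_n(A)\ge\alpha/e$ for all $n$, which contradicts consistency. The case of opposite signs is symmetric. Hence $m_\theta(x)\ge0$ for $\Pi\otimes U$-almost all $(\theta,x)$.

*Step 2: an extremal pair of margins.* Let $(\theta,X,X')\sim\Pi\otimes U\otimes U$, and let $\mathcal R\subseteq[0,1]^2$ be the support of the law of $(m_\theta(X),m_\theta(X'))$. It is compact and symmetric. Let $I(\theta)$ be the support of the law of $m_\theta(X)$ given $\theta$.

By Fubini's theorem, $I(\theta)\times I(\theta)\subseteq\mathcal R$ for almost every $\theta$. Also, $U$-almost every $x$ is *typical*, meaning that $m_\theta(x)\in I(\theta)$ for almost every $\theta$. For any two typical points $x,x'$ we therefore have
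$$(m_\theta(x),m_\theta(x'))\in\mathcal R\quad\text{for almost every }\theta. \tag{15}$$
It suffices to show that $\mathcal R$ lies on the diagonal. Suppose not. Choose $(a,c)\in\mathcal R$ with $c<a$ and with $c$ minimal for this $a$.

*Step 3: a numerical inequality.* Let
$$G(t,v)=\tfrac{1+t}2\log(1+v)+\tfrac{1-t}2\log(1-v),$$
with $0\log0=0$. As a function of $v\in[-1,1]$, it is concave, upper semicontinuous, and uniquely maximized at $v=t$. Also $G(-t,-v)=G(t,v)$. For small $r,s>0$ put $r'=r+r^2$, and for $v\in[-1,1]^4$ put
$$B(v)=G(c+2r,v_2)+r\,G(1,v_3)+G(-r',v_4),\qquad\Gamma(v)=G(a,v_1)+sB(v).$$
Let $v^\circ=(a,c,a,c)$. Let $\mathcal V$ be the compact set of vectors $(u_1,u_2,-u_3,-u_4)$ with $u_2\in[0,1]$ and $(u_1,u_3),(u_1,u_4)\in\mathcal R$. We claim that $r$ and $s$ can be chosen so that
$$\max_{v\in\mathcal V}\Gamma(v)<\Gamma(v^\circ). \tag{16}$$

First consider vectors with $u_3,u_4\ge c$. Since $c<1$, we have as $r\to0$, uniformly in $u$,
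$$\begin{aligned}
G(c+2r,u_2)&\le G(c+2r,c)+O(r^2),\\
r\,G(1,-u_3)&\le r\log(1-c),\\
G(-r',-u_4)&\le G(r',\max\{c,r'\})=G(-r',c)+r\log\tfrac{1+c}{1-c}+O(r^2).
\end{aligned}$$
Adding these gives
$$B(v)\le B(v^\circ)-r\log\tfrac{1+a}{1+c}+O(r^2).$$
Fix $r$ so small that $c+2r<1$ and that $B(v)<B(v^\circ)$ for all such vectors.

Now suppose that (16) fails along a sequence $s_l\to0$, at vectors $v^l\in\mathcal V$, which we may take to converge to some $v\in\mathcal V$. Because $B$ is bounded above, $G(a,v_1^l)\to G(a,a)$, so $v_1=a$. By the minimality of $c$, the limit has $u_3,u_4\ge c$. On the other hand, $G(a,v_1^l)\le G(a,a)$ forces $B(v^l)\ge B(v^\circ)$, and so $B(v)\ge B(v^\circ)$. This contradiction proves (16).

The function $\Gamma$ is finite and continuous at $v^\circ$. So there is a $\tau>0$ such that its infimum over the vectors within $\tau$ of $v^\circ$, coordinatewise, still exceeds $\max_{\mathcal V}\Gamma$.

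*Step 4: four inputs.* Since $(a,c)\in\mathcal R$, there is a $j$ for which the event
$$E=\{J(\theta)=j,\ |m_\theta(X)-a|<\tau/2,\ |m_\theta(X')-c|<\tau/2\}$$
has positive probability. Let $x^{(k)}$ be $x$ with coordinate $k$ flipped, and let $F_k=\{X_k=X_j,\ X'_k=X'_j\}$.

Both $1_E$ and $\mu$ can be approximated in $L^1$ by functions of $\theta$ and finitely many coordinates, and flips preserve $U$. Hence, as $k\to\infty$, $\Pr(E\cap F_k)\to\Pr(E)/4$, and $\mu_\theta(X^{(k)})-\mu_\theta(X)\to0$ in probability. The same holds for $X'$.

By Fubini's theorem we can therefore fix $k\ne j$ and a pair $(x,x')\in F_k$ with two properties. First, the points $x,x',x^{(k)},x'^{(k)}$ are distinct and typical. Second, let $v(\theta)$ list the values of $\mu_\theta(z)z_j$ as $z$ runs over these four points. Then $v(\theta)$ is within $\tau$ of $v^\circ$ on a set of positive prior mass.

*Step 5: the posterior abandons the best classifier.* Let $P^*$ give the four points masses proportional to $(1,s,sr,s)$, and let $E^*[YX_j\mid X]$ take the values $(a,\,c+2r,\,1,\,-r')$ on them. Write $N=1+2s+sr$. Then
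$$N\,E^*[YX_k]=a+s(c+2r+r^2).$$
A coordinate $i\ne k$ is unaffected by the flip, so
$$N\,E^*[YX_i]=\pm(a+sr)\pm s(c+r-r^2)\le a+s(c+2r-r^2).$$
Thus $f_k$ beats every other classifier by a fixed amount.

On the other hand, $E^*[\log p_\theta(Z)]=\Gamma(v(\theta))/N-\log2$. By (15), almost every $\theta$ with $J(\theta)=k$ has $v(\theta)\in\mathcal V$. Steps 3 and 4 and Proposition 9 now give $\Pi_n(J=k)\to0$. This contradicts four-point consistency. ∎

**Notation common to the Remaining Proofs** Suppose that (7) holds, and that the law of $X$ is absolutely continuous with respect to $U$. Let $e_j$ be the number of errors of $f_j$ on the sample. By Fubini's theorem, almost surely,
$$\Pi_n(J=j)\propto W_j(e_j),\qquad W_j(e)=\int_{J=j}\big[(1-\gamma_\theta)^e(1+\gamma_\theta)^{n-e}\big]^{\eta_n}\,\Pi(d\theta), \tag{17}$$
with $0^0=1$. Each $W_j$ is nonincreasing on $[0,n]$ and does not depend on $P^*$.

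For $0<R_1<R_2\le1/2$, define a distribution $Q(M,R_1,R_2)$ as follows. The signs $X_1$ and $X_i$, $i>M$, are fair and independent. Independently of them, an example is of one of two kinds.

- With probability $1-2R_2$ it is *easy*. Then $Y=X_1=\dots=X_M$.
- Otherwise it is *hard*. Then $X_2,\dots,X_M$ are fresh fair signs, and $Y$ is $X_1$ flipped independently with probability $R_1/(2R_2)$.

The risk is $R_1$ for $f_1$, $R_2$ for $f_2,\dots,f_M$, and $1/2$ for the others. Under both kinds of example the label is more likely to equal $X_1$ than not, given $X$. So $Q\in\mathrm{SIMPLE}$.

Given that there are $N$ hard examples, $e_2,\dots,e_M$ are independent $\mathrm{Binomial}(N,1/2)$ variables. Only finitely many coordinates deviate from $U$, so (17) applies.

**Proof of Theorem 6** Put $\delta=\frac1{48}\sqrt{L/n}$, $\Delta=n\delta$ and $M=\lfloor e^L\rfloor$. By Chebyshev's inequality, a binomial variable with at most $n$ trials is within $\Delta/2$ of its mean with probability $1-O(1/L)$. We use this repeatedly, taking $L_0$ large. By Theorem 5, (17) holds. There are two cases.

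*Case 1: $W_j(n/4-\Delta)\le W_1(n/4+\Delta)$ for some $2\le j\le M$.* Let the signs $X_i$, $i\ge2$, be fair and independent. Let $X_1$ and $Y$ be copies of $X_j$, flipped independently with probabilities $\delta$ and $1/4$. This distribution is in $\mathrm{NOISE}(L)$. The risk is $1/4$ for $f_j$, $1/4+\delta/2$ for $f_1$, and $1/2$ for the others.

With probability at least $1/2$, both $e_j\ge n/4-\Delta$ and $e_1\le n/4+\Delta$. Then $W_j(e_j)\le W_1(e_1)$, so $\Pi_n(J=j)\le1/2$. Hence $\mathrm{EXCESS}_n\ge\delta/8$.

*Case 2: $W_j(n/4-\Delta)>W_1(n/4+\Delta)$ for all $2\le j\le M$.* Take $P^*=Q(M,\frac14+2\delta,\frac14+3\delta)$. With probability $1-O(1/L)$, both $e_1\ge n/4+\Delta$ and $N\le n/2+8\Delta$.

Fix such an $N$, and let $\pi$ be the probability that a $\mathrm{Binomial}(N,\frac12)$ variable is at most $n/4-\Delta$. The $\mathrm{Binomial}(N,\frac12-12\delta)$ law has mean at most $n/4-2\Delta$, so it gives this event probability at least $1/2$. Its KL divergence from $\mathrm{Binomial}(N,\frac12)$ is at most $4n(12\delta)^2=L/4$. The data processing inequality gives $\frac12\log(1/\pi)-\log2\le L/4$, that is, $\pi\ge e^{-L/2}/4$.

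Hence some $2\le j\le M$ has $e_j\le n/4-\Delta$, except with probability at most $\exp(-(M-1)e^{-L/2}/4)$. Altogether, with probability at least $1/2$, some $j\ge 2$ has $W_j(e_j)>W_1(e_1)$, and so $\Pi_n(J=1)\le1/2$. Every classifier other than $f_1$ has excess risk at least $\delta$. Hence $\mathrm{EXCESS}_n\ge\delta/4$. ∎

**Proof of Theorem 7** Suppose that (8) holds with $\eta_n=\eta$. The specification is then four-point consistent, so (17) applies.

*Step 1: the prior has a polynomial tail.* Let $X\sim U$ and $Y=X_j$. By (8), there is a constant $C_0$ such that the expected risk at $n=\lceil C_0\log j\rceil$ is at most $1/8$ for all $j\ge2$. All other classifiers have risk $1/2$, so $E^*\Pi_n(J=j)\ge3/4$. Hence, at this $n$,
$$W_j(0)\ge W_i(n)\quad\text{for all }i\ne j. \tag{18}$$
Choose $\tau\in(0,1)$ with $C_0\log\frac{1+\tau}{1-\tau}\le\frac14$, and call $j$ *light* if $\Pi(J=j)\le j^{-1/2}$. We now fix an index $i$.

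- If $\Pi(\gamma_\theta\le\tau)>0$, choose $i$ with $\pi_0=\Pi(J=i,\gamma_\theta\le\tau)>0$. Then $W_i(n)\ge\pi_0(1-\tau)^n$. For large light $j$, the part of $W_j(0)$ that comes from $\gamma_\theta\le\tau$ is at most $j^{-1/2}(1+\tau)^n\le W_i(n)/2$.
- If $\Pi(\gamma_\theta\le\tau)=0$, that part vanishes. The posterior is defined when one input carries both labels, so $\Pi(\gamma_\theta<1)>0$. Choose $i$ with $\Pi(J=i,\gamma_\theta<1)>0$. Then $W_i(n)\ge e^{-O(n)}$.

In both cases (18) gives $2^n\,\Pi(J=j,\gamma_\theta>\tau)\ge e^{-O(n)}$. So there is a $C$ such that $\Pi(J=j,\gamma_\theta>\tau)\ge j^{-C}$ for all large light $j$.

*Step 2: much of this mass sits near one noise rate.* All but at most $\sqrt M$ of the indices $j\le M$ are light. Split $[\tau,1]$ into $\lceil\log M\rceil$ equal intervals, and apply the pigeonhole principle twice. For large $M$ we find one interval $I_M$, and a set $S_M\subseteq\{2,\dots,M\}$ with $|S_M|\ge\sqrt M$, such that
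$$\Pi(J=j,\ \gamma_\theta\in I_M)\ge M^{-C-1}\quad\text{for }j\in S_M.$$
Pass to a subsequence along which $I_M$ shrinks to a point $\gamma^*\in[\tau,1]$. Put $R=(1-\gamma^*)/2\in[0,\frac12)$.

*Step 3: the posterior overfits at that noise rate.* For small $\delta>0$, take $P^*=Q(M,R+2\delta,R+3\delta)$. Put $h=2(R+3\delta)$, and
$$\iota=h\,\mathrm{kl}\big(R/h\,\big\|\,\tfrac12\big)\le\frac{18\delta^2}{R+3\delta},$$
where $\mathrm{kl}$ is the binary KL divergence. Let $n=\lfloor(\log M)/(4\iota)\rfloor$, and let $M\to\infty$.

Given $N=(h+o(1))n$ hard examples, Stirling's formula shows that each $j\in S_M$ has $e_j\le nR$ with probability $e^{-n(\iota+o(1))}=M^{-1/4-o(1)}$. These events are independent given $N$. So with probability tending to one, some $j\in S_M$ has $e_j\le nR$, while $e_1\ge n(R+\delta)$.

Let $\mathsf H$ be the binary entropy. By monotonicity of the $W_j$, we then have
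$$\begin{aligned}
\log W_j(e_j)&\ge n\eta\big(\log2-\mathsf H(R)-o(1)\big)-(C+1)\log M,\\
\log W_1(e_1)&\le n\eta\big(\log2-\mathsf H(R+\delta)\big).
\end{aligned}$$
The first line restricts the integral in (17) to $I_M$. The second maximizes the integrand over $\gamma_\theta$. The difference is at least
$$n\Big(\eta\big[\mathsf H(R+\delta)-\mathsf H(R)\big]-4(C+1)\iota-o(1)\Big).$$
If $R>0$, the entropy increment is of order $\delta$, while $\iota=O(\delta^2)$. If $R=0$, it is of order $\delta\log(1/\delta)$, while $\iota=O(\delta)$. So for a small fixed $\delta$ the difference tends to infinity, and $\Pi_n(J=1)\to0$ in probability.

Along the subsequence, the expected risk therefore exceeds that of $f_1$ by at least $\delta-o(1)$. This contradicts (8) with $j=1$. ∎

## 6. Discussion and Future Work

The objection in Section 1 turns out to be half right. For bounded likelihood ratios, Bayes' rule need not be changed. But for proper classification the cure is not a more realistic noise model: by Theorem 5, on the class of coordinates every such refinement destroys consistency. What works is a small charge for disagreement, which no labelling of the data can turn into a reward. For the 0/1-loss this charge depends on the inputs only. It tells the posterior how often two classifiers disagree, which is the information missing from (17).

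Our positive result has three restrictions. It needs a known bound $b$, as does the safe estimator of Grünwald (2011). Its constants are large. It also says nothing about computation.

The negative results concern the posterior distribution of a classifier in the class, under a model and prior that do not change with $n$. They do not cover the MAP estimator, rules that consult the unlabeled inputs after conditioning, or predictions from outside the class. The last case is the most interesting. We do not know whether the predictive distribution of some complete conditional model can satisfy (6).
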